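# The Exact Worst-Case Error of the Tucker Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost by sketching all modes of a tensor at once. With $k$ Gaussian columns in each of $N$ modes, the expected squared error is at most $1+Nr/(k-r-1)$ times that of the best approximation of multilinear rank $(r,\dots,r)$, and this constant is exact. When the side lengths are large, no other choice of random maps or recovery algorithm improves it in a single pass. If the modes are sketched one after another, the exact constant is $1+r/(k-r-1)$, the same as for a matrix. Both results are instances of one formula, in which the excess error is the width of the partial order that schedules the modes. We also give a method that achieves ratio $1+\varepsilon$ with $p$ sketching passes and $O(pN^{1/p}r/\varepsilon)$ columns per mode.

## 1. Introduction

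A tensor that is too large to store can still be compressed as it streams past. The Tucker sketch of Sun, Guo, Luo, Tropp, and Udell [1] does so by applying a random map to every unfolding simultaneously. The older sequential approach compresses one mode before it looks at the next, so it reads the data $N$ times.

Existing theory does not distinguish the two approaches. Both are known to have squared error at most $N(1+\delta)$ times the optimum, where $\delta=r/(k-r-1)$. This suggests that simultaneous sketching is free and that the factor $N$ belongs to the Tucker format.

We ask: *what does it really cost to sketch the modes at the same time?* The answer is that the excess errors of simultaneous sketches add, while those of successive sketches do not. Our contributions are as follows.

- We find the worst-case error of any schedule of the modes (Theorem 5.1). It is $1+N\delta$ for the Tucker sketch and $1+\delta$ for the sequential method.
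- We bound the error of the one-pass algorithm of [1], with a constant that is exact at the recommended sketch sizes (Theorem 5.4).
- We reduce the quasi-optimality factors of its core-truncation algorithms from order $N$ to order $\sqrt N$ (Corollaries 5.5 and 5.6).
- We show that $p$ damped passes reduce the number of columns needed from order $Nr/\varepsilon$ to order $pN^{1/p}r/\varepsilon$ (Theorem 5.7).
- We prove that $1+N\delta$ is the one-pass minimax constant over all distributions of the maps and all recovery algorithms (Theorem 5.8).

The table compares bounds on the ratio of error norms at the sizes $k=2r+1$ and $s=2k+1$ suggested in [1]. Our entries are root mean squares.

| Method | Earlier bound | This paper |
|---|---|---|
| Two-pass, rank $k$ | $\sqrt{2N}$ | $\sqrt{N+1}$ (exact) |
| One-pass, rank $k$ | $2\sqrt N$ | $\sqrt{2N+2}$ (exact) |
| Sequential, rank $k$ | $\sqrt{2N}$ | $\sqrt2$ (exact) |
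| Two-pass, then ST-HOSVD | $\sqrt2N+(1+\sqrt2)\sqrt N$ | $\sqrt{N+1}$ (exact) |
| One-pass, then ST-HOSVD | $2N+3\sqrt N$ | $\sqrt{2N+2}+\sqrt N$ |

## 2. Background and Related Work

### 2.1. Notation

Tensors are real and have order $N\ge2$. We write $X^{(n)}$ for the mode-$n$ unfolding of $\mathcal X$, $\times_n$ for the mode product, and $\|\cdot\|$ for the Frobenius norm. A *contraction* is a matrix with spectral norm at most one. For an orthogonal projector $P$, put $P^\perp=\mathrm{Id}-P$.

Fix a target rank $\mathbf r=(r_1,\dots,r_N)$, and let $[\![\mathcal X]\!]_{\mathbf r}$ be a best approximation of multilinear rank at most $\mathbf r$. The *optimal error* and the *captured energy* are
$$e(\mathcal X)=\|\mathcal X-[\![\mathcal X]\!]_{\mathbf r}\|^2,\qquad c(\mathcal X)=\|\mathcal X\|^2-e(\mathcal X).$$
Sketch sizes satisfy $k_n\ge r_n+2$ and $s_n\ge2k_n+1$. Define
$$\delta_n=\frac{r_n}{k_n-r_n-1},\qquad \gamma_n=\frac{r_n}{k_n-1}=\frac{\delta_n}{1+\delta_n},\qquad \Delta_n=\frac{k_n}{s_n-k_n-1},$$
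and $\Delta=\max_n\Delta_n\le1$. We drop the subscripts when all modes have equal parameters.

### 2.2. The Tucker sketch

Let $\Omega_n$ and $\Phi_n$ be independent standard Gaussian matrices with $k_n$ and $s_n$ columns. The sketch consists of the *factor sketches* $X^{(n)}\Omega_n$ and the *core sketch* $\mathcal X\times_1\Phi_1^\top\cdots\times_N\Phi_N^\top$.

Let $Q_n$ be the orthonormal factor in a thin QR decomposition of the $n$th factor sketch, and set
$$P_n=Q_nQ_n^\top,\qquad T_n=Q_n(\Phi_n^\top Q_n)^\dagger\Phi_n^\top .$$
The two-pass and one-pass approximations of [1] are
$$\hat{\mathcal X}_2=\mathcal X\times_1P_1\cdots\times_NP_N,\qquad \hat{\mathcal X}_1=\mathcal X\times_1T_1\cdots\times_NT_N .$$
The latter can be computed from the sketch alone. Either can be reduced to rank $\mathbf r$ by approximating its small core.

### 2.3. Previous work

The HOSVD [2] and the sequentially truncated HOSVD (ST-HOSVD) [3] have squared error at most $Ne(\mathcal X)$, and this constant is tight [4]. Randomized versions appear in [1, 5, 6]. The analyses in [1, 6] apply the matrix bound of Halko, Martinsson, and Tropp [7] to each unfolding and add the results. This gives $N+\sum_n\delta_n$ for both the simultaneous and the sequential method. Later bounds for structured sketches [8] and mode-parallel methods [9] retain the leading term $N$.

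The closest work that avoids this term is by Song, Woodruff, and Zhong [10]. They solve one sketched regression per mode to show that the spans of the factor sketches contain a nearly optimal approximation. With Gaussian maps, their argument gives $\prod_n(1+\delta_n)$. The best earlier constant we know is therefore
$$\min\{N(1+\delta),\ (1+\delta)^N\}.$$
At $\delta=(\log N)/N$ this is about $N$, whereas the true constant for the Tucker sketch is $1+\log N$. Epperly and Webber [11] give a sharp analysis of the matrix case.

Our proofs draw on three earlier ideas. Charging lost signal to discarded energy comes from the analysis of Frequent Directions [12]. Lemma 3.1 is an exact inequality suggested by the approximate formulas for expected projectors in [13, 14]. The geometric step sizes in Algorithm 2 resemble those of distributed covering algorithms [15].

## 3. Gaussian Dimension Reduction Maps

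The usual range finder bound controls the size of the residual. We need to control its shape: on average, no direction holds more than a $1/(k-1)$ share of it.

**Lemma 3.1 (Flat residual).** *Let $A$ be a fixed matrix, let $\Omega$ be standard Gaussian with $k\ge2$ columns, and let $P$ be the orthogonal projector onto the range of $A\Omega$. Then, in the semidefinite order,*
$$\mathbb E\,[A^\top P^\perp A]\ \preceq\ \frac{\mathbb E\|P^\perp A\|^2}{k-1}\,\mathrm{Id}.$$

The proof appears in Appendix A.

## 4. Algorithms for Tucker Approximation

### 4.1. Scheduled sketches

A *schedule* is a strict partial order on the modes. The relation $m\prec n$ means that mode $m$ is compressed before mode $n$ is sketched.

> **Algorithm 1: Scheduled sketch and recovery**
>
> **Given:** tensor $\mathcal X$, sketch sizes $k_n$, schedule $\prec$.
>
> 1. *Factors.* Visit the modes in an order compatible with $\prec$. For mode $n$, let $\mathcal Y_n=\mathcal X\times_{m\prec n}P_m$. Obtain $Q_n$ from a QR decomposition of $Y_n^{(n)}\Omega_n$, and put $P_n=Q_nQ_n^\top$.
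> 2. *Core.* Form $\mathcal X\times_1Q_1^\top\cdots\times_NQ_N^\top$.
>
> **Return:** $\hat{\mathcal X}=\mathcal X\times_1P_1\cdots\times_NP_N$, in Tucker form.

The empty order gives $\hat{\mathcal X}_2$. A total order gives the sequential method of [5, 6], without intermediate truncation. If the longest chain has $p$ elements, step 1 takes $p$ passes.

An *antichain* is a set of pairwise incomparable modes. The *width* of the schedule is
$$w=\max_{B\text{ an antichain}}\ \sum_{n\in B}\delta_n .$$

### 4.2. Damped sketches

Another way to use several passes is to sketch every mode each time, and to shrink the unexplained part gradually before discarding it.

> **Algorithm 2: Damped sketch and recovery**
>
> **Given:** tensor $\mathcal X$, sketch size $k$, number of sketching passes $p$.
>
> Set $\mathcal Y_0=\mathcal X$ and $\eta_t=N^{t/p-1}$. For $t=1,\dots,p$:
>
> 1. *Sketch.* Form fresh Gaussian factor sketches of $\mathcal Y_{t-1}$, with $k$ columns each.
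> 2. *Enlarge.* Let $P_{n,t}$ project onto the span of all mode-$n$ sketch columns so far.
> 3. *Damp.* Let $D_{n,t}=P_{n,t}+\sqrt{1-\eta_t}\,P_{n,t}^\perp$ and $\mathcal Y_t=\mathcal Y_{t-1}\times_1D_{1,t}\cdots\times_ND_{N,t}$.
>
> **Return:** $\hat{\mathcal X}=\mathcal X\times_1P_{1,p}\cdots\times_NP_{N,p}$, with rank at most $pk$ in each mode.

Neither algorithm needs to store its intermediate tensors, since each sketch is a linear function of $\mathcal X$ determined by the earlier bases. The core takes one further pass, or it can be estimated from a core sketch as in Section 2.2. We count passes and sketch sizes, not arithmetic.

## 5. Guarantees

We prove the upper bounds in this section and defer the lower bounds to the appendices.

### 5.1. Low-rank approximation

**Theorem 5.1 (Error of a schedule).** *For every tensor and every schedule, the output of Algorithm 1 satisfies*
$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\ \le\ (1+w)\big(e(\mathcal X)-\mathbb E\,e(\hat{\mathcal X})\big).\tag{5.1}$$
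*Suppose also that the target ranks are equal, and that $w$ is attained by an antichain other than a single mode that follows all the others. Then*
$$\sup_{\mathcal X}\frac{\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2}{e(\mathcal X)}=1+w,$$
*where the supremum runs over tensors of all side lengths with $e(\mathcal X)>0$.*

The subtracted term in (5.1) says that any error made by sketching leaves a core that is easier to approximate. We use this fact in Section 5.2.

**Corollary 5.2.** *With equal parameters, the worst-case ratio is exactly $1+N\delta$ for $\hat{\mathcal X}_2$ and exactly $1+\delta$ for the sequential method. The best ratio among schedules with at most $p$ sketching passes is $1+\lceil N/p\rceil\delta$.*

Indeed, such a schedule splits into at most $p$ antichains, and processing balanced groups in turn attains the bound.

The proof of the theorem rests on a lemma about a single mode.

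**Lemma 5.3.**

(a) *A mode product with a contraction increases neither $e$ nor $c$.*

(b) *Let $\mathcal Y$ be fixed, and let $D$ be a random contraction such that*
$$\mathbb E\big[Y^{(n)\top}(\mathrm{Id}-D^\top D)Y^{(n)}\big]\preceq\kappa\,\mathrm{Id}.$$
*If $\mathcal Z$ is obtained from $\mathcal Y$ by fixed contractions in modes other than $n$, then*
$$c(\mathcal Z)-\mathbb E\,c(\mathcal Z\times_nD)\le r_n\kappa .$$

*Proof.* Mode products do not increase multilinear rank. Applying the contraction to a best approximation therefore proves (a) for $e$.

Let $\mathcal L$ have rank at most $\mathbf r$, and let the columns of $V$ be an orthonormal basis for the row space of $L^{(n)}$. Every tensor with unfolding $CV^\top$ is a mode product of $\mathcal L$, so it also has rank at most $\mathbf r$. Optimizing over $C$ gives
$$c(\mathcal Z)=\max_V\|Z^{(n)}V\|^2,$$
where $V$ ranges over all bases that arise in this way. This proves (a) for $c$.

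For (b), write $Z^{(n)}=Y^{(n)}K$ with $K$ a contraction, and take $V$ optimal for $\mathcal Z$. Since $V$ has at most $r_n$ columns,
$$c(\mathcal Z)-\mathbb E\,c(\mathcal Z\times_nD)\le\|Z^{(n)}V\|^2-\mathbb E\|DZ^{(n)}V\|^2\le\kappa\|KV\|^2\le r_n\kappa.\qquad\square$$

*Proof of Theorem 5.1.* Number the modes so that $m\prec n$ implies $m<n$. Put $\ell_n=\mathbb E\|\mathcal Y_n\times_nP_n^\perp\|^2$.

Condition on $\Omega_1,\dots,\Omega_{n-1}$. Lemma 3.1 supplies the hypothesis of Lemma 5.3(b) for $\mathcal Y=\mathcal Y_n$ and $D=P_n$. We use the conclusion for two choices of $\mathcal Z$, and then average over the conditioning.

First take $\mathcal Z=\mathcal X\times_{m<n}P_m$. The resulting inequalities telescope to
$$c(\mathcal X)-\mathbb E\,c(\hat{\mathcal X})\le\sum_n\gamma_n\ell_n .\tag{5.2}$$

Next take $\mathcal Z=\mathcal Y_n$. Projecting $\mathcal Y_n$ lowers $c+e$ by $\ell_n$ in expectation, and at most $\gamma_n\ell_n$ of that decrease comes from $c$. Hence
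$$\ell_n\le(1+\delta_n)\,\mathbb E|J_n|,\tag{5.3}$$
where $J_n$ is the open interval with endpoints $e(\mathcal Y_n\times_nP_n)$ and $e(\mathcal Y_n)$.

By Lemma 5.3(a), every $J_n$ lies in $[e(\hat{\mathcal X}),e(\mathcal X)]$. If $m\prec n$, transitivity shows that $\mathcal Y_n$ is obtained from $\mathcal Y_m\times_mP_m$ by further projections. Thus $J_n$ lies entirely to the left of $J_m$. The modes whose intervals contain a given point therefore form an antichain, and integration gives
$$\sum_n\delta_n|J_n|\le w\,\big(e(\mathcal X)-e(\hat{\mathcal X})\big).$$
Since $\gamma_n(1+\delta_n)=\delta_n$, inequalities (5.2) and (5.3) yield
$$c(\mathcal X)-\mathbb E\,c(\hat{\mathcal X})\le w\,\big(e(\mathcal X)-\mathbb E\,e(\hat{\mathcal X})\big).$$
Add $e(\mathcal X)-\mathbb E\,e(\hat{\mathcal X})$ to both sides. The left side becomes $\|\mathcal X\|^2-\mathbb E\|\hat{\mathcal X}\|^2=\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2$, which proves (5.1). Appendix B proves that the constant is exact. $\square$

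We next include the error from the core sketch.

**Theorem 5.4 (One-pass error).** *For all parameters,*
$$\mathbb E\|\mathcal X-\hat{\mathcal X}_1\|^2\le(1+\Delta)\Big(1+\sum_n\delta_n\Big)e(\mathcal X).$$
*With equal parameters, the constant improves to*
$$\max\big\{\,1+\Delta^N+(1+\Delta)N\delta,\ \ (1+\Delta)(1+\delta)\,\big\},$$
*and this is the exact worst-case ratio whenever the first entry attains the maximum.*

The first entry attains the maximum if $s=2k+1$, or if $2(N-1)\delta\ge1$. In particular, the exact ratio at $s=2k+1$ is $2(1+N\delta)$ for every $k$.

*Proof.* We start with the core error calculation of [1, Appendix A], in operator form. Let $Q_{n\perp}$ be an orthonormal complement of $Q_n$. Then
$$T_n=P_n+Q_nG_1^\dagger G_2Q_{n\perp}^\top,$$
where $G_1$ and $G_2$ are independent standard Gaussian matrices and $\mathbb E\|G_1^\dagger\|^2=\Delta_n$. Given the factor sketches, the $T_n$ are independent and satisfy
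$$\mathbb E\,T_n=P_n,\qquad\mathbb E\,T_n^\top T_n=P_n+\Delta_nP_n^\perp.\tag{5.4}$$
For a set $S$ of modes, define
$$\beta_S=\mathbb E\|\mathcal X\times_{n\in S}P_n^\perp\times_{n\notin S}P_n\|^2 .$$
Expanding the square with (5.4) gives
$$\mathbb E\|\mathcal X-\hat{\mathcal X}_1\|^2=\sum_{S\ne\emptyset}\Big(1+\prod_{n\in S}\Delta_n\Big)\beta_S.\tag{5.5}$$
The sum $\ell=\sum_{S\neq\emptyset}\beta_S$ is the expected two-pass error, so Theorem 5.1 gives the first claim.

For equal parameters, put $\Lambda=\sum_S|S|\beta_S=\sum_n\ell_n$. Inequalities (5.2) and (5.3) give
$$\ell\le e(\mathcal X)+\gamma\Lambda,\qquad\Lambda\le N(1+\delta)e(\mathcal X).$$
Let
$$\theta=\min\Big\{\frac{\Delta-\Delta^N}{N-1},\ (1+\Delta)\delta\Big\}\ge0.$$
By convexity, $\Delta^j\le\Delta-\theta(j-1)$ for $1\le j\le N$. Hence (5.5) is at most
$$\begin{aligned}(1+\Delta+\theta)\ell-\theta\Lambda&\le(1+\Delta+\theta)\,e(\mathcal X)+\frac{(1+\Delta)\delta-\theta}{1+\delta}\,\Lambda\\&\le\big[(1+\Delta)(1+N\delta)-(N-1)\theta\big]\,e(\mathcal X).\end{aligned}$$
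The two possible values of $\theta$ give the two entries of the maximum. Appendix B shows that the first entry is attained in the limit. $\square$

### 5.2. Fixed-rank approximation

Let $\mathcal A$ be a rank-$\mathbf r$ approximation method with squared error at most $a$ times the optimum. We write $\mathcal A(\hat{\mathcal X})$ for the result of applying it to the core of $\hat{\mathcal X}$.

**Corollary 5.5.** *The output of Algorithm 1 satisfies*
$$\mathbb E\|\mathcal X-\mathcal A(\hat{\mathcal X})\|^2\le\max\{1+w,\ a\}\;e(\mathcal X).$$

The two constants combine through a maximum. For the ST-HOSVD we have $a=N$, so sketching does not weaken its guarantee at all when $w\le N-1$. For the sequential schedule, it suffices that $k\ge r+1+r/(N-1)$.

*Proof.* By the Pythagorean theorem, the squared error is at most $\|\mathcal X-\hat{\mathcal X}\|^2+a\,e(\hat{\mathcal X})$. Apply (5.1) and use $0\le e(\hat{\mathcal X})\le e(\mathcal X)$. $\square$

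**Corollary 5.6.** *Let $w=\sum_n\delta_n$. The one-pass approximation satisfies*
$$\mathbb E\|\mathcal X-\mathcal A(\hat{\mathcal X}_1)\|^2\le\Big(\sqrt{(1+\Delta)(1+w)}+\sqrt a\Big)^2e(\mathcal X)$$
*and*
$$\mathbb E\|\mathcal X-[\![\hat{\mathcal X}_1]\!]_{\mathbf r}\|^2\le\big(\sqrt\Delta+\sqrt{1+\Delta}\big)^2(1+w)\,e(\mathcal X).\tag{5.6}$$

*Proof.* Applying all the $T_n$ to $[\![\mathcal X]\!]_{\mathbf r}$ yields a tensor of rank at most $\mathbf r$. By (5.4), these maps do not increase the expected squared norm of $\mathcal X-[\![\mathcal X]\!]_{\mathbf r}$. Thus $\mathbb E\,e(\hat{\mathcal X}_1)\le e(\mathcal X)$. The first bound follows from Theorem 5.4 and the triangle inequality in $L^2$.

For the second, put $x^2=\mathbb E\|\mathcal X-\hat{\mathcal X}_2\|^2$ and $y^2=\mathbb E\,e(\hat{\mathcal X}_2)$. Then $x^2+y^2\le(1+w)e(\mathcal X)$ by (5.1). Also $\mathbb E\|\hat{\mathcal X}_1-\hat{\mathcal X}_2\|^2\le\Delta x^2$ by (5.5). Optimality and the triangle inequality give
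$$\|\hat{\mathcal X}_2-[\![\hat{\mathcal X}_1]\!]_{\mathbf r}\|\le e(\hat{\mathcal X}_2)^{1/2}+2\|\hat{\mathcal X}_1-\hat{\mathcal X}_2\|.$$
The difference on the left lies in the tensor product of the ranges of the $Q_n$, so it is orthogonal to $\mathcal X-\hat{\mathcal X}_2$. The expected squared error is therefore at most $x^2+(y+2\sqrt\Delta\,x)^2$. The largest eigenvalue of this quadratic form is $(\sqrt\Delta+\sqrt{1+\Delta})^2$. $\square$

A schedule with $p$ passes divides $N$ by $p$. Damping takes its $p$th root.

**Theorem 5.7 (Damped sketches).** *Assume equal parameters, and suppose $\rho=N^{1/p}\delta<1$. The output of Algorithm 2 satisfies*
$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le\mathbb E\|\mathcal X-[\![\hat{\mathcal X}]\!]_{\mathbf r}\|^2\le\frac{1+\rho}{1-\rho}\,e(\mathcal X).$$

For $0<\varepsilon\le1$, the ratio is at most $1+\varepsilon$ once $k\ge r+1+3N^{1/p}r/\varepsilon$.

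*Proof.* Put $P_{n,0}=0$ and
$$\Lambda_t=\sum_n\mathbb E\|\mathcal Y_{t-1}\times_nP_{n,t}^\perp\|^2 .$$
Condition on the first $t-1$ passes. The matrix $P_{n,t}^\perp Y_{t-1}^{(n)}$ is the range finder residual of $P_{n,t-1}^\perp Y_{t-1}^{(n)}$, and $\mathrm{Id}-D_{n,t}^2=\eta_tP_{n,t}^\perp$. The $D_{n,t}$ are conditionally independent. Lemmas 3.1 and 5.3(b), applied one mode at a time, give
$$\mathbb E\,[c(\mathcal Y_{t-1})-c(\mathcal Y_t)]\le\gamma\eta_t\Lambda_t.\tag{5.7}$$
For $t=1$, the right side is at most $\rho\,e(\mathcal X)$ by (5.3).

Let $b_S$ be the squared norm of $\mathcal Y_{t-1}\times_{n\in S}P_{n,t}^\perp\times_{n\notin S}P_{n,t}$. Damping multiplies it by $(1-\eta_t)^{|S|}$. The projectors increase with $t$, and $j\eta(1-\eta)^j\le1-(1-\eta)^j$. So for $t<p$,
$$\eta_t\Lambda_{t+1}\le\mathbb E\sum_S\eta_t|S|(1-\eta_t)^{|S|}b_S\le\mathbb E\big[\|\mathcal Y_{t-1}\|^2-\|\mathcal Y_t\|^2\big].$$
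Since $\gamma\eta_{t+1}\le\rho\eta_t$, summing (5.7) yields
$$c(\mathcal X)-\mathbb E\,c(\mathcal Y_p)\le\rho\,e(\mathcal X)+\rho\big(\|\mathcal X\|^2-\mathbb E\|\mathcal Y_p\|^2\big).$$
Thus $R=\|\mathcal X\|^2-\mathbb E\,c(\mathcal Y_p)$ obeys $R\le(1+\rho)e(\mathcal X)+\rho R$.

The damping matrices in each mode commute, and $D_{n,p}=P_{n,p}$. Hence $\mathcal Y_p$ is obtained from $\hat{\mathcal X}$ by contractions, and $c(\hat{\mathcal X})\ge c(\mathcal Y_p)$. The proof is completed by the identity
$$\|\mathcal X-[\![\hat{\mathcal X}]\!]_{\mathbf r}\|^2=\|\mathcal X-\hat{\mathcal X}\|^2+e(\hat{\mathcal X})=\|\mathcal X\|^2-c(\hat{\mathcal X}).\qquad\square$$

### 5.3. The limit of a single pass

One might hope to avoid the sum $\sum_n\delta_n$ by correlating the maps across modes, or by decoding the sketches jointly. Neither helps.

**Theorem 5.8 (Minimax lower bound).** *Fix $N$, a common target rank $r$, and sizes $k_n\ge r+2$. For each common side length $I$, consider a method of the following form.*

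1. *It draws matrices $\Omega_n$ with $k_n$ columns, and $o(I)$ further linear functionals, from any joint distribution that does not depend on $\mathcal X$.*
2. *It observes the $X^{(n)}\Omega_n$ and the values of the functionals.*
3. *It returns a tensor $\hat{\mathcal X}$, of any rank, computed in any way from these observations and the maps.*

*If $\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le C_I\,e(\mathcal X)$ for all $\mathcal X$, then*
$$\liminf_{I\to\infty}C_I\ge1+\sum_n\delta_n.$$

The proof appears in Appendix C. The theorem covers sparse maps and the Khatri–Rao maps with shared factors used in [1].

The bound is attained. Let $s\to\infty$ with $s^N=o(I)$, so that the core sketch serves as the additional functionals. Then (5.6) tends to the same constant, with an output of rank $\mathbf r$.

Three limitations remain. The method in (5.6) needs a best approximation of the core, which is hard to compute, although $\hat{\mathcal X}_1$ attains the same limit at rank $k$ without it. We do not know the exact one-pass constant when the second entry in Theorem 5.4 is larger. We also do not claim that the exponent $1/p$ in Theorem 5.7 is optimal.

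## Appendix A. Probabilistic Analysis of the Residual

*Proof of Lemma 3.1.* If $A$ has rank at most $k$, the residual vanishes almost surely. Otherwise, rotational invariance lets us take
$$A=\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_m^{1/2}),\qquad\lambda_a>0,\quad m>k.$$
Write $Y=A\Omega$ and $F=P^\perp$. Changing the signs of rows of $Y$ shows that $\mathbb EF$ is diagonal. So it suffices to prove, for each $a$, that
$$(k-1)\lambda_a\,\mathbb EF_{aa}\le\mathbb E\sum_b\lambda_bF_{bb}.$$

Since $FY=0$, we have $\sum_{b,l}Y_{bl}F_{ab}Y_{al}=0$. The entry $Y_{bl}$ has variance $\lambda_b$, so Gaussian integration by parts gives
$$0=\mathbb E\sum_{b,l}\lambda_b\,\frac{\partial(F_{ab}Y_{al})}{\partial Y_{bl}}.$$
To justify this step, note that $F$ is bounded and is smooth away from the rank-deficient matrices. Those have codimension at least two, so almost every coordinate line misses them. The derivatives of $F$ are bounded by $2\|Y^\dagger\|$, which has finite moments of every order below two.

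The derivative of the projector is $dF=-F\,dY\,Y^\dagger-(F\,dY\,Y^\dagger)^\top$. Therefore
$$\sum_lY_{al}\frac{\partial F_{ab}}{\partial Y_{bl}}=-F_{ab}P_{ab}-F_{bb}P_{aa},$$
and we obtain
$$k\lambda_a\,\mathbb EF_{aa}=\mathbb E\sum_b\lambda_bF_{ab}P_{ab}+\mathbb E\Big[P_{aa}\sum_b\lambda_bF_{bb}\Big].$$
For $b\ne a$, we have $F_{ab}P_{ab}=-P_{ab}^2\le0$. Discard these terms and use $0\le P_{aa}\le1$ in the remaining ones. $\square$

## Appendix B. Extremal Tensors

Let $\mathcal X$ be superdiagonal, with $r$ entries $x_a=h$ followed by $q$ entries $x_a=q^{-1/2}$. Then $e(\mathcal X)\le1$. We let $h$ and $q$ tend to infinity.

Consider the empty schedule. The $P_n$ are independent, and their means are diagonal. Put $\pi_{n,a}=\mathbb E(P_n)_{aa}$. Then
$$\beta_S=\sum_ax_a^2\prod_{n\in S}(1-\pi_{n,a})\prod_{n\notin S}\pi_{n,a}.$$
For $a>r$, symmetry gives $\pi_{n,a}\le k_n/q\to0$.

The rows of the $n$th factor sketch are $x_bg_b^\top$, where the $g_b\in\mathbb R^{k_n}$ are independent standard Gaussian vectors. For $a\le r$, the Sherman–Morrison formula gives
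$$h^2\big(1-(P_n)_{aa}\big)=\Big(h^{-2}+g_a^\top\Big(\sum_{b\ne a}x_b^2g_bg_b^\top\Big)^{-1}g_a\Big)^{-1}.$$
The terms with $b>r$ sum to a matrix that tends to the identity. Hence the inner inverse tends to the projector orthogonal to the other $r-1$ leading vectors. The whole expression converges in distribution to $1/\chi^2_{k_n-r+1}$, whose mean is $1/(k_n-r-1)$. It follows that $\pi_{n,a}\to1$, and Fatou's lemma gives
$$\liminf\beta_{\{n\}}\ge\delta_n,\qquad\liminf\beta_{\{1,\dots,N\}}\ge1.$$
The two-pass error is thus at least $1+\sum_n\delta_n$ in the limit. With equal parameters, (5.5) shows that the one-pass error is at least $1+\Delta^N+(1+\Delta)N\delta$.

For a general schedule, let the antichain $B$ attain $w$. If $|B|\ge2$, place this example on the modes in $B$ and take its tensor product with unit vectors in the other modes. Projections in those other modes leave the tensor unchanged. Each mode of $B$ therefore sketches $\mathcal X$ itself, and the limiting error is at least $1+w$.

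If $B=\{n\}$, maximality implies that $n$ is comparable with every other mode. By hypothesis, some $m$ satisfies $n\prec m$. Place the example on $\{n,m\}$. The projection in mode $n$ alone then loses at least $1+\delta_n$ in the limit. $\square$

## Appendix C. The Minimax Lower Bound

*Proof of Theorem 5.8.* We bound the average error over a random input that is independent of the maps. All $o(1)$ terms refer to $I\to\infty$ and are uniform in the maps, so we may treat the maps as fixed. We may also assume that each $\Omega_n$ has orthonormal columns, enlarging its range if needed. Fix $\varepsilon>0$ and $\sigma>0$.

**Step 1: The factor sketches are nearly orthogonal.** Let $\Pi_n$ project onto the tensors whose $n$th unfolding has the form $C\Omega_n^\top$. Let $\Pi$ project onto the span of all the measurements. Observing the sketch is equivalent to observing $\Pi\mathcal X$.

The range of $\Pi_n$ has an orthonormal basis of tensors $\mathbf e_i\otimes\omega$, with $\mathbf e_i$ in mode $n$ and $\omega$ a column of $\Omega_n$. Fix columns $\omega,\omega'$ belonging to different modes. The inner product of $\mathbf e_i\otimes\omega$ with $\mathbf e_j\otimes\omega'$ is the inner product of the $j$th slice of $\omega$ with the $i$th slice of $\omega'$. By Cauchy–Schwarz, the squares of these inner products sum to at most one.

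The Gram matrix of the union of the bases is therefore within $\sum_nk_n$ of the identity in Frobenius norm. So all but a bounded number of the nonzero eigenvalues of $\sum_n\Pi_n$ are at least $1/(1+\varepsilon)$. Including the additional functionals, we obtain
$$\Pi\preceq(1+\varepsilon)\sum_n\Pi_n+\Pi_0,\tag{C.1}$$
where $\Pi_0$ is a projector of rank $o(I)$.

**Step 2: Reduction to a linear Gaussian model.** Draw independent vectors $u_{n,a}\sim\mathcal N(0,I^{-1}\mathrm{Id})$ for $n\le N$ and $a\le r$. Let $\mathsf V$ be the space of families $v=(v_{n,a})$ with $v_{n,a}\perp u_{n,1},\dots,u_{n,r}$. Define
$$M_nv=\sum_au_{1,a}\otimes\cdots\otimes v_{n,a}\otimes\cdots\otimes u_{N,a},\qquad M=\sum_nM_n.$$
The $M_n$ have orthogonal ranges, and the vectors $u_{n,a}$ in each mode are asymptotically orthonormal. Hence $M^\top M-\mathrm{Id}\to0$ in expected spectral norm.

Draw $v$ from the centered Gaussian distribution on $\mathsf V$ with covariance $(\sigma/I)\mathrm{Id}$. Independently, let $\mathcal E$ have i.i.d. $\mathcal N(0,I^{-N})$ entries. Put
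$$\mathcal X_h=h\sum_a\bigotimes_nu_{n,a}+Mv+\mathcal E .$$
Comparison with $h\sum_a\bigotimes_n(u_{n,a}+v_{n,a}/h)$ shows that $\limsup_{h\to\infty}\mathbb E\,e(\mathcal X_h)\le1$ for fixed $I$.

Reveal $h$ and the $u_{n,a}$ to the method. Then $C_I$ is at least the Bayes risk of estimating $Mv+\mathcal E$ from $\Pi(Mv+\mathcal E)$, averaged over the maps. This risk does not depend on $h$.

The posterior covariance of $v$ is
$$\Gamma=\big((I/\sigma)\mathrm{Id}+I^NM^\top\Pi M\big)^{-1}.$$
The tensor $\Pi^\perp\mathcal E$ is independent of $v$ and of the observations. So the Bayes risk equals
$$\mathbb E\|\Pi^\perp\mathcal E\|^2+\mathbb E\operatorname{tr}(M^\top\Pi^\perp M\,\Gamma)=1+\mathbb E\operatorname{tr}\Gamma+o(1).\tag{C.2}$$
Here we used $\operatorname{rank}\Pi=O(I)$, $\operatorname{tr}(M^\top\Pi M\Gamma)\le NrI^{1-N}$, and $\operatorname{tr}\Gamma\le Nr\sigma$.

**Step 3: The modes decouple.** Let $Z_n\in\mathbb R^{r\times k_n}$ have rows $z_a^\top$, where
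$$z_a=I^{(N-1)/2}\,\Omega_n^\top\bigotimes_{m\ne n}u_{m,a}.$$
The map $\Pi_n(M-M_n)$ has rank at most $rk_n$, because the mode-$n$ fibers of its outputs lie in the span of the $u_{n,a}$. Thus these maps and $\Pi_0M$ all vanish on a subspace of $\mathsf V$ of codimension $o(I)$. On that subspace, (C.1) gives
$$I^N\|\Pi Mv\|^2\le(1+\varepsilon)\,I\sum_n\big\|[v_{n,1},\dots,v_{n,r}]\,Z_n\big\|^2 .$$
Compare eigenvalues by the Courant–Fischer theorem. The $o(I)$ exceptional eigenvalues each affect the trace of the inverse by at most $\sigma/I$, so
$$\operatorname{tr}\Gamma\ge\frac1{1+\varepsilon}\sum_n\operatorname{tr}\big(\sigma^{-1}\mathrm{Id}+Z_nZ_n^\top\big)^{-1}-o(1).\tag{C.3}$$

**Step 4: Gaussian maps are best.** Fix $n$, write $Z=Z_n$, and put
$$t_n=\mathbb E\operatorname{tr}(\sigma^{-1}\mathrm{Id}+ZZ^\top)^{-1}.$$
The $a$th diagonal entry of this inverse is $(\sigma^{-1}+z_a^\top Fz_a)^{-1}$, where
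$$F=(\mathrm{Id}+\sigma Z_{-a}^\top Z_{-a})^{-1}$$
and $Z_{-a}$ omits row $a$. The matrix $F$ is independent of $z_a$.

Condition on all but one of the factors $u_{m,a}$ in $z_a$. Then $z_a$ is centered Gaussian with some covariance $C$, and $\mathbb EC=\mathrm{Id}$. The conditional mean of the diagonal entry is
$$\int_0^\infty\exp(-t/\sigma)\,\det\big(\mathrm{Id}+2tF^{1/2}CF^{1/2}\big)^{-1/2}\,dt .$$
This is convex in $C$. By Jensen's inequality, replacing $z_a$ with a standard Gaussian vector can only decrease the mean.

The matrix $F$ has $k_n-r+1$ eigenvalues equal to one. By interlacing, the sum of its other eigenvalues has mean at most $t_n/\sigma$. A second application of Jensen's inequality gives
$$t_n\ge r\,\mathbb E\,\frac1{\chi^2_{k_n-r+1}+(1+t_n)/\sigma}.$$
If $t_n<\delta_n$, it follows that
$$t_n\ge r\,\mathbb E\,\frac1{\chi^2_{k_n-r+1}+(1+\delta_n)/\sigma}.$$
The right side is at most $\delta_n$, so this bound also holds when $t_n\ge\delta_n$. It depends on neither $I$ nor the maps, and it increases to $\delta_n$ as $\sigma\to\infty$.

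Insert this bound into (C.3) and (C.2). Letting $I\to\infty$, then $\sigma\to\infty$ and $\varepsilon\to0$, completes the proof. $\square$
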